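\documentclass[reqno,10pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title[Minimax rates under mildly explosive errors]{Minimax rates for a mildly explosive root under mildly explosive errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jiang, Yu and Yang found the limit laws of least squares for a root $\theta$ when the errors form an AR(1) process with coefficient $\rho$, both coefficients lying outside the unit circle at distance of order $1/k_n$. We determine how far their rates can be improved, in their model and when $\rho$ may drift deterministically with $m$ bounded derivatives. Our minimax lower bounds are for Gaussian noise. They are attained, for any centred i.i.d.\ noise with finite variance, by estimators that know the parameter class, including the ordering of the coefficients. Suppose that both coefficients are positive. If $\theta$ is the larger, the possible gain over least squares is $\rho^n$ for constant $\rho$, but only $(n/k_n)^m$ under a drift of order $1/k_n$. If $\theta$ is the smaller, such a drift turns an exponential rate into a polynomial one. Near a double root, the optimal error for the larger root is $\theta^{-n/2}/k_n$ without drift. It is $1/n$, the error of least squares, once a smooth drift of order $1/n$ is admitted. Opposite signs are treated when the moduli are separated.
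\end{abstract}

\maketitle

\section{Introduction}

\noindent Mildly explosive autoregressions are widely used in econometrics, partly because their limit theory depends so little on the errors. When the errors are themselves explosive, the Cauchy limit survives but least squares slows down sharply. We ask how much of this loss every estimator must suffer. Consider
\begin{equation}\label{model}
\begin{cases}
X_k=\theta X_{k-1}+\varepsilon_k,\\
\varepsilon_k=\rho_k\varepsilon_{k-1}+V_k,
\end{cases}
\qquad \theta=1+\frac{\gamma}{k_n},\qquad \rho_k=s\Big(1+\frac{g_k}{k_n}\Big),
\end{equation}
for $1\le k\le n$, with $X_{-1}=X_0=\varepsilon_0=0$. Only $(X_k)$ is observed. The $V_k$ are i.i.d., with a fixed law of mean zero and variance $\sigma^2\in(0,\infty)$. The sign $s=\pm1$ is fixed, the numbers $\gamma,g_1,\dots,g_n>0$ are unknown and non-random, and
\[
k_n\to\infty,\qquad T:=n/k_n\to\infty .
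\]
The least squares estimator is $\hat\theta_n=\sum_{k=1}^nX_kX_{k-1}/\sum_{k=1}^nX_{k-1}^2$.

\vskip5pt

For a fixed explosive root and independent Gaussian errors, the Cauchy limit of $\hat\theta_n$ goes back to White \cite{White} and Anderson \cite{Anderson}. Phillips \& Magdalinos \cite{PM} proved it for mildly explosive roots, with rate $k_n\theta^n$. Dependent errors are treated by Magdalinos \cite{Mag}, Magdalinos \& Petrova \cite{MP} and, for a fixed root, Blumensaat \cite{Blu}. The errors in these papers do not explode.

\vskip5pt

Jiang, Yu \& Yang \cite{JYY} studied (\ref{model}) with $\gamma=\gamma_1$ and $g_k\equiv\gamma_2$, so that $\rho_k\equiv\rho$. This is the mildly explosive counterpart of a model of Nabeya \& Perron \cite{NP}. For $s=1$ they showed that $\hat\theta_n$ converges at rate $k_n(\theta/\rho)^n$ if $\gamma_1>\gamma_2$. It has a bias of order $1/k_n$ if $\gamma_1<\gamma_2$, and of order $1/n$ if $\gamma_1=\gamma_2$. They obtained related results for $s=-1$, $\gamma_1\ne\gamma_2$ and $k_n=n^\alpha$. They gave no lower bounds.

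\vskip5pt

For constant $\rho$ one expects to do better by fitting both roots. Lin \& Lototsky \cite{LL} found exponential rates for the coefficients of an explosive second order Gaussian autoregression in continuous time, including the case of a double root. Nielsen \& Nielsen \cite{NN} showed that multiple roots of stationary autoregressions are estimated slowly. Sarkar \& Rakhlin \cite{SR} give finite-sample bounds for explosive systems with constant coefficients. Time-varying coefficients near unity were studied by Bykhovskaya \& Phillips \cite{BP}. Under stability conditions, minimax rates for time-varying coefficients are known \cite{MPR}, and constant coefficients can still be estimated at the parametric rate when the others vary smoothly \cite{Tru}. We know of no lower bound in which the nuisance is a time-varying explosive error process.

\vskip5pt

We find the minimax rate for $\theta$ in (\ref{model}) as a function of the size and smoothness of the variation of $(g_k)$, in all five regimes of \cite{JYY}. For separated coefficients, the parametric rate survives only if $(g_k)$ is constant to an exponentially fine degree. Under a drift of fixed size, the rate of \cite{JYY} for a dominant root can be improved by a polynomial factor only, and not at all without smoothness. When the errors dominate, the exponent of the optimal rate depends on $\gamma_1/\gamma_2$. The main tool for the lower bounds is Lemma \ref{lem-lin}. It replaces a perturbation of the error coefficient by an additive signal, at a small cost in total variation, even when that signal is exponentially larger than the noise.

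\vskip5pt

Section \ref{s2} states and discusses the results. Section \ref{s3} derives them from five lemmas, which are proved in Section \ref{s4}.

\section{Results and discussions}\label{s2}

\subsection{Main results}
Fix an integer $m\ge0$. With $\Delta g_k=g_k-g_{k-1}$, put
\[
[g]_m=\max\Big\{\sup_{k,l}|g_k-g_l|,\ \ n^j\sup_k|\Delta^jg_k|\ \ (1\le j\le m)\Big\}.
\]
If $g_k=G(k/n)$, this is at most the largest of the oscillation of $G$ and the sup norms of $G',\dots,G^{(m)}$. Let $I,J\subset(0,\infty)$ be compact intervals, let $L=L_n\in[0,1]$ be any sequence, and define
\[
\Theta_n=\{(\gamma,g):\ \gamma\in I,\ g\in J^n,\ [g]_m\le L\}.
\]
The model of \cite{JYY} is the case $L=0$. Estimators may depend on $k_n,s,m,L,I,J$.

We write $Y_n=O_p(b_n)$ \emph{uniformly} if $\lim_{x\to\infty}\limsup_n\sup P(|Y_n|>xb_n)=0$, where the supremum is over the parameter set and $b_n$ may depend on the parameter. We call $b_n$ a \emph{lower bound on} a set $\Theta_n^\circ$ if
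\begin{equation}\label{lower}
\lim_{x\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{(\gamma,g)\in\Theta_n^\circ}
P_{\gamma,g}\big(k_n|\check\theta-\theta|\ge xb_n\big)\ge\frac12,
\end{equation}
the infimum being over all estimators. Put $u_0=1$, $u_k=\rho_1\cdots\rho_k$, and
\begin{equation}\label{rate}
r_n(\gamma,g)=\min_{0\le k\le n}\frac{1+h|u_k|}{\theta^k},\qquad
h=\begin{cases}LT^{-m},&s=1,\\ Ln^{-m},&s=-1.\end{cases}
\end{equation}

\begin{thm}\label{thm-1}
Let $s=\pm1$ and $I\cap J=\emptyset$.

\noindent(1) There is an estimator $\tilde\theta_n$, not depending on the law of the noise, such that
\[
k_n(\tilde\theta_n-\theta)=O_p\big(r_n(\gamma,g)\big)\quad\text{uniformly on }\Theta_n .
\]

\noindent(2) Let the noise be Gaussian, and let $\gamma_1,\gamma_2$ be interior points of $I,J$ respectively. Let $r_n^\circ$ be the value of (\ref{rate}) at $\gamma=\gamma_1$, $g\equiv\gamma_2$. Then $r_n^\circ$ is a lower bound on
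\[
\Theta_n^\circ=\big\{(\gamma,g)\in\Theta_n:\ |\gamma-\gamma_1|\le r_n^\circ,\ \max_k|g_k-\gamma_2|\le h,\ r_n(\gamma,g)\le2r_n^\circ\big\}.
\]
\end{thm}

For $\theta=1+\gamma_1/k_n$ and $\rho=s(1+\gamma_2/k_n)$, the rate is
\begin{equation}\label{explicit}
r_n^\circ\asymp
\begin{cases}
\theta^{-n}+h\,|\rho/\theta|^n,&\gamma_1>\gamma_2,\\
\theta^{-n}+h^{\log\theta/\log|\rho|},&\gamma_1<\gamma_2;
\end{cases}
\end{equation}
see (\ref{tau}) below. The exponent $\log\theta/\log|\rho|$ equals $\gamma_1/\gamma_2+O(1/k_n)$. In both cases $r_n^\circ\asymp\theta^{-n}$ holds if and only if $h=O(|\rho|^{-n})$.

Interchanging $\theta$ and a constant $\rho$ does not change the law of the data. Near a double root an ordering is therefore needed, and we take $\theta$ to be the larger coefficient.

\begin{thm}\label{thm-2}
Let $s=1$, $m\ge1$ and $I=J$. Put
\[
\Theta_n^*=\{(\gamma,g)\in\Theta_n:\ \max_kg_k\le\gamma\},\qquad
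r_n^*(\gamma)=\min\Big\{\frac1T,\sqrt{\frac LT}\Big\}+\theta^{-n/2}.
\]

\noindent(1) There is an estimator $\tilde\theta_n$, not depending on the law of the noise, with $k_n(\tilde\theta_n-\theta)=O_p(r_n^*(\gamma))$ uniformly on $\Theta_n^*$.

\noindent(2) Let the noise be Gaussian and let $\gamma_1$ be an interior point of $I$. Then $r_n^*(\gamma_1)$ is a lower bound on the set of $(\gamma,g)\in\Theta_n^*$ for which $\gamma$ and all $g_k$ lie within $2r_n^*(\gamma_1)$ of $\gamma_1$.
\end{thm}

To compare least squares with these bounds, we need its error under drift.

\begin{pro}\label{pro}
Let $s=1$. Uniformly over $\gamma\in I$ and $g\in J^n$ with $\max_kg_k\le\gamma$,
\[
k_n(\hat\theta_n-\theta)=O_p\big(\min\{1/T,\ u_n/\theta^n\}\big).
\]
\end{pro}

\begin{rmk}
Let $k_n=n^\alpha$ with $0<\alpha<1$. The table gives $k_n$ times the order of the error at $\gamma=\gamma_1$, $g\equiv\gamma_2$. The third row assumes $m\ge1$.
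\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c|c}
&\text{least squares \cite{JYY}}&\text{minimax, }L=0&\text{minimax, }L=1\\ \hline
s=1,\ \gamma_1>\gamma_2&(\rho/\theta)^n&\theta^{-n}&T^{-m}(\rho/\theta)^n\\
s=1,\ \gamma_1<\gamma_2&1&\theta^{-n}&T^{-m\gamma_1/\gamma_2}\\
s=1,\ \gamma_1=\gamma_2&T^{-1}&\theta^{-n/2}&T^{-1}\\
s=-1,\ \gamma_1>\gamma_2&|\rho/\theta|^n&\theta^{-n}&n^{-m}|\rho/\theta|^n\\
s=-1,\ \gamma_1<\gamma_2&k_n&\theta^{-n}&n^{-m\gamma_1/\gamma_2}
\end{array}
\]
\end{rmk}

\subsection{Discussions}

\begin{enumerate}
\item Let $s=1$, $m=0$, and let $L>0$ be fixed, however small. If $I$ lies above $J$, least squares is minimax in rate, by Proposition \ref{pro} and Theorem \ref{thm-1}. If $I$ lies below $J$, then $r_n^\circ\asymp1$, so no estimator of $\gamma$ is uniformly consistent. An error as large as the bias found in \cite{JYY} is then unavoidable.

\item At an exact double root, \cite[Theorem 2.1(3)]{JYY} shows that $(1-1/n)\hat\theta_n$ has error $O_p(k_n/n^2)$. By Theorem \ref{thm-2}, no such correction works uniformly once $L\ge1/T$, that is, once $\rho_k$ may move by $1/n$ over the whole sample. The uncorrected estimator is then minimax in rate for every $m\ge1$.

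\item Formula (\ref{rate}) has an informal reading. A change in $\gamma$ leaves a signal proportional to $\theta^k$ in the residuals near time $k$. It competes with noise of size $1$, and with a term of size $h|u_k|$ that the drift can imitate. When the errors dominate, the best time is the one at which $h|u_k|$ reaches $1$. For $h>0$ our estimator then uses only the first $O_p(k_n(1+\log(1/h)))$ observations. The lower bound shows that the later ones, though far larger, cannot improve the rate.

\item The lower bounds are minimax statements, and for $L>0$ they concern a larger model than that of \cite{JYY}. We do not obtain sharp constants or adaptation to $m$ and $L$. Opposite signs with equal moduli, and stationary coefficients, are not treated.
\end{enumerate}

\section{Proofs of main results}\label{s3}

\subsection{Some preliminary lemmas}

Write $\kappa=k_n$. We treat $\kappa$ as an integer; otherwise block lengths are rounded up. Throughout, $n$ is large. The constants $c,C>0$ depend only on $m,I,J$, the law of $V_1$ and, in the lower bounds, $\gamma_1,\gamma_2$. All $O_p$ bounds are uniform. Put $d=1/\kappa$ if $s=1$ and $d=1$ if $s=-1$, so that $h=L(nd)^{-m}$. Solving (\ref{model}) gives
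\begin{equation}\label{green}
\varepsilon_k=u_kB_k,\quad B_k=\sum_{l=1}^k\frac{V_l}{u_l},\qquad
X_k=\sum_{l=1}^kH(k,l)V_l,\quad H(k,l)=\sum_{j=l}^k\theta^{k-j}\frac{u_j}{u_l}.
\end{equation}
Note that $EB_k^2\le C\kappa$.

\begin{lem}\label{lem-small}
Let $Y=\sum_la_lV_l$ be a finite sum with non-random coefficients, where $|a_l|\ge a>0$ for $1\le l\le\kappa$. Then $P(|Y|\le xa\sqrt\kappa)\le C(x+\kappa^{-1/2})$ for $x>0$. In particular $1/Y=O_p(1/(a\sqrt\kappa))$.
\end{lem}

Call a sequence $y$ \emph{regular} if $\sup|y_k|\le C$ and $[y]_m\le CL$. Since $L\le1$, the Leibniz rule for differences shows that regularity is preserved by shifts, sums, products, and reciprocals of sequences bounded away from zero.

\begin{lem}\label{lem-slow}
Let $I\cap J=\emptyset$ and $(\gamma,g)\in\Theta_n$. There is a non-random solution $(w_k)_{0\le k\le n}$ of $w_k-\theta w_{k-1}=u_k$ such that $|w_k|\asymp|u_k|/d$ and, with $q_k=w_{k-1}/u_k$, both $q/\kappa$ and $\Delta q$ are regular. Moreover,
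\begin{equation}\label{split}
H(k,l)=w_k/u_l-\theta^{k-l+1}q_l,\qquad k\ge l-1 .
\end{equation}
\end{lem}

For a candidate $(\gamma',g')$ with coefficients $\theta',\rho_k'$, define the residual operator
\[
(D'Y)_k=(Y_k-\theta'Y_{k-1})-\rho_k'(Y_{k-1}-\theta'Y_{k-2}).
\]
For a window $W=\{a+1,\dots,b\}$ put $\|Y\|_W=\max_{k\in W}|\sum_{a<l\le k}Y_l|$. Judging a fit by partial sums of residuals is an idea from nonparametric regression; see Davies \& Kovac \cite{DK}.

Let $\ell=1$ if $s=-1$, and $\ell=M\kappa$ if $s=1$, where $M$ is a large integer depending only on $m,I,J$. Put $\Lambda=\kappa+(m+1)\ell$ and $W_a=\{a+1,\dots,a+\Lambda\}$. Let $\tilde\theta(a)$ be the value of $\theta'$ at a measurable minimizer of $\|D'X\|_{W_a}$ over the compact set $\Theta_n$.

\begin{lem}\label{lem-window}
Let $I\cap J=\emptyset$ and $\psi(a)=\theta^{-a}(1+h|u_a|)$. Then $\kappa(\tilde\theta(a)-\theta)=O_p(\psi(a))$, uniformly on $\Theta_n$ and over non-random $a\in[\kappa,n-\Lambda]$.
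\end{lem}

For the lower bounds we may assume, by scaling, that $V=(V_1,\dots,V_n)$ is standard Gaussian. Let $N$ be the lag matrix, given by $(Nx)_k=x_{k-1}$ and $(Nx)_1=0$. Fix a constant $\rho$ of sign $s$ with $\kappa(|\rho|-1)\in J$, and put $B(x)=\sum_{l=1}^n\rho^{-l}x_l$. For $\nu\in\mathbb R^n$ define
\[
f_k=\kappa\rho^{-k}\nu_k,\qquad v_k=1+\frac1\kappa\sum_{l=1}^kf_l,\qquad \rho_k^\nu=\rho\,\frac{v_k}{v_{k-1}} .
\]
The quantities $u_k$ and $g_k$ belonging to the coefficients $\rho^\nu_k$ are
\begin{equation}\label{gnu}
u_k^\nu=\rho^kv_k,\qquad g_k^\nu=\kappa(|\rho|-1)+|\rho|\,f_k/v_{k-1}.
\end{equation}

\begin{lem}\label{lem-lin}
Suppose that $v_k\ge1/2$ for all $k$, and let $\varepsilon$ be the error process with coefficients $\rho^\nu_k$. Then
\[
\TV\Big(\varepsilon,\ (1-\rho N)^{-1}\big(V+B(V)\nu\big)\Big)\le C\Big(\frac1\kappa\sum_{k=1}^nf_k^2\Big)^{1/2}.
\]
\end{lem}

Next let $\theta_1=\theta_0+\delta$ and $U=(1-\theta_0N)^{-1}V$, and let $\Phi$ be a non-random matrix with $n$ rows. Take $\lambda$ uniform on $[1,2]$ and a vector $z$ whose coordinates have density $\cos^2(\pi x/2)$ on $[-1,1]$, all independent of each other and of $V$. Put
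\begin{equation}\label{prior}
\nu^1=\lambda\Phi z,\qquad \nu^0=(1-\theta_0N)(1-\theta_1N)^{-1}\nu^1=\nu^1+\delta N(1-\theta_1N)^{-1}\nu^1 .
\end{equation}
Let $Q_i$ be the law of $X$ with root $\theta_i$ and error coefficients $\rho_k^{\nu^i}$, averaged over $(\lambda,z)$.

\begin{lem}\label{lem-mix}
Let $0<\eta<1$. Suppose that
\begin{equation}\label{approx}
\delta NU=\Phi S+KV,\qquad E|S|^2\le C\eta^2\kappa,\qquad E|KV|^2\le C\eta^2,
\end{equation}
where $S$ is a linear function of $V$ and $K$ is a non-random matrix. Suppose also that $\nu^0$ and $\nu^1$ always satisfy $\min_kv_k\ge1/2$ and $\kappa^{-1}\sum_kf_k^2\le C\eta^2$. Then $\TV(Q_0,Q_1)\le C\sqrt\eta$.
\end{lem}

We combine this with Le Cam's method of two mixtures (see \cite[Chapter 2]{Tsy}). For $\delta>0$ the events $\{|\check\theta-\theta_i|<\delta/2\}$ are disjoint, so every estimator satisfies
\begin{equation}\label{lecam}
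\max_{i=0,1}Q_i\big(|\check\theta-\theta_i|\ge\delta/2\big)\ge\tfrac12\big(1-\TV(Q_0,Q_1)\big).
\end{equation}
We also use the classical decomposition of an explosive process \cite{Anderson},
\begin{equation}\label{AZ}
(NU)_k=A\theta_0^{k-1}+Z_k,\qquad A=\sum_{l=1}^n\theta_0^{-l}V_l,\qquad Z_k=-\sum_{l=k}^n\theta_0^{k-1-l}V_l .
\end{equation}
For $\kappa(\theta_0-1)\in I$ we have $EA^2\le C\kappa$, $EZ_k^2\le C\kappa$ and $E(Z_k-Z_l)^2\le C|k-l|$. The last bound follows from the identity $Z_k-Z_l=(\theta_0^{k-l}-1)Z_l-\sum_{k\le i<l}\theta_0^{k-1-i}V_i$ for $k<l$.

\subsection{Proofs of Theorems \ref{thm-1} and \ref{thm-2} and Proposition \ref{pro}}

Let $\tau$ be the first $k\in\{0,\dots,n\}$ with $h|u_k|\ge1$, and let $\tau=n$ if there is none. Then $h|u_\tau|\le2$, so $r_n\le\psi(\tau)\le3\theta^{-\tau}$. If $I$ lies above $J$, then $\psi$ decreases. If $I$ lies below $J$, then $|u_k|\theta^{-k}$ increases, and so $\psi(k)\ge\theta^{-\tau}$ for all $k$. Hence
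\begin{equation}\label{tau}
r_n=\psi(n)\quad(I\text{ above }J),\qquad
\theta^{-\tau}\le r_n\le\psi(\tau)\le3\theta^{-\tau}\quad(I\text{ below }J).
\end{equation}

\begin{proof}[\textbf{Proof of part (1) in Theorem \ref{thm-1}}]
The increments of $\log\psi$ are $O(1/\kappa)$. If $I$ lies above $J$, Lemma \ref{lem-window} and (\ref{tau}) therefore show that $\tilde\theta(n-\Lambda)$ has the stated rate.

Let $I$ lie below $J$. Among the multiples $a$ of $\kappa$ in $[\kappa,n-\Lambda]$, let $\hat a$ be the first with $hd|X_a|\ge\sqrt\kappa$, or the last if there is none. By Lemma \ref{lem-slow}, $|H(a,l)|\le C|u_a/u_l|/d$, so $EX_a^2\le C\kappa u_a^2/d^2$. For large fixed $p$, Chebyshev's inequality gives
\[
P(\hat a<\tau-p\kappa)\le C\sum_{a<\tau-p\kappa,\ \kappa\mid a}h^2u_a^2\le Ce^{-cp}.
\]
By (\ref{split}), $|H(a,l)|\ge c|u_a|/d$ when $l\le\kappa$ and $a\ge C\kappa$. If $\hat a>\tau+p\kappa$, then $\tau<n$, and the test fails at the last multiple $a\le\tau+p\kappa$. At that point $h|u_a|\ge e^{c(p-1)}$, so Lemma \ref{lem-small} gives
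\[
P(\hat a>\tau+p\kappa)\le C(e^{-cp}+\kappa^{-1/2}).
\]
At most $2p+1$ values of $\hat a$ remain, and each has $\psi(a)\le3e^{Cp}r_n$. Apply Lemma \ref{lem-window} to each of them, and then let $p\to\infty$. This proves the claim for $\tilde\theta_n=\tilde\theta(\hat a)$.
\end{proof}

\begin{proof}[\textbf{Proof of part (2) in Theorem \ref{thm-1}}]
Let $\theta_0=1+\gamma_1/\kappa$, $\rho=s(1+\gamma_2/\kappa)$ and $r=r_n^\circ$. Let $\tau$ belong to this parameter, so that $r\theta_0^\tau\le3$. For small fixed $\eta>0$, put $\delta=\eta^2r/\kappa$ and $t_k=(k-\tau)/\kappa$.

\emph{Step 1: the priors.} Choose a smooth nondecreasing function $\omega$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
\[
\chi_0(t)=\omega(t^3),\qquad \chi_j(t)=\omega(t^3-j+1)-\omega(t^3-j)\quad(j\ge1).
\]
These functions are nonnegative, vanish for $t\le0$, and satisfy $\sum_{j\ge1}\chi_j=\chi_0$. For $j\ge1$, the function $\chi_j$ is supported in $\{|t^3-j|\le1\}$. At a point $t$ of this set we have $j\le1+t^3$ and $|\chi_j^{(i)}(t)|\le C(1+t)^{2i}$ for $i\le m$, and the set has length at most $C(1+t)^{-2}$.

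Keep only those $j\ge1$ for which $\chi_j(t_k)\ne0$ at some index $k=k(j)\le n$. Define the columns of $\Phi$ and the coordinates of $S$ by
\[
\Phi_{k0}=\frac{\eta r}{\kappa}\theta_0^{k-1}\chi_0(t_k),\quad S_0=\eta A,\qquad
\Phi_{kj}=\frac{\eta j}{\kappa}\chi_j(t_k),\quad S_j=\frac{\eta r}{j}Z_{k(j)} .
\]
Then $E|S|^2\le C\eta^2\kappa$. By (\ref{AZ}), the remainder in (\ref{approx}) is
\[
(KV)_k=\delta\big(1-\chi_0(t_k)\big)(NU)_k+\delta\sum_{j\ge1}\chi_j(t_k)\big(Z_k-Z_{k(j)}\big).
\]
The first term vanishes for $k\ge\tau+\kappa$. In the second, $|k-k(j)|\le C\kappa(1+t_k)^{-2}$. Therefore
\[
E|KV|^2\le C\delta^2\Big(\kappa^2\theta_0^{2\tau}+\kappa\sum_{k>\tau}(1+t_k)^{-2}\Big)\le C\eta^4,
\]
and (\ref{approx}) holds.

\emph{Step 2: the size of the perturbations.} Extend $\nu^0$ and $\nu^1$ by zero to $k\le0$. Both vanish for $k\le\tau$, so we may assume $\tau<n$, in which case $|\rho|^{-\tau}\le h$. For $k>\tau$ and $0\le i\le m$, Step 1 gives
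\[
|\Delta^i\nu^1_k|\le C\eta\kappa^{-1-i}\big(r\theta_0^k+(1+t_k)^{2m+3}\big).
\]
The filter in (\ref{prior}) commutes with $\Delta$, and
\[
\delta\sum_{\tau<l<k}\theta_1^{k-1-l}\theta_0^l\le\theta_0^\tau\theta_1^{k-\tau},\qquad
\delta\sum_{\tau<l<k}\theta_1^{k-1-l}(1+t_l)^{2m+3}\le Cr\theta_1^{k-\tau}.
\]
Hence both $\nu=\nu^0$ and $\nu=\nu^1$ satisfy
\[
|\Delta^i\nu_k|\le C\eta\kappa^{-1-i}\big(r\theta_0^\tau\theta_1^{k-\tau}+(1+t_k)^{2m+3}\big).
\]
Divide the two terms in brackets by $|\rho|^k$. The second is then at most $Che^{-ct_k}$. The same holds for the first if $\gamma_1<\gamma_2$ and $\eta$ is small. If $\gamma_1>\gamma_2$, then $r\le2h|\rho/\theta_0|^n$, so $n\delta\le C$ and $\theta_1^k\le C\theta_0^k$. The first term is then at most $Che^{-c(n-k)/\kappa}$. Since $|\Delta^i\rho^{-k}|\le Cd^i|\rho|^{-k}$ and $1/\kappa\le d$, the Leibniz rule yields
\begin{equation}\label{fbound}
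|\Delta^if_k|\le C\eta hd^i\big(e^{-ct_k}+e^{-c(n-k)/\kappa}\big)\mathbf 1_{\{k>\tau\}},\qquad0\le i\le m .
\end{equation}

\emph{Step 3: conclusion.} By (\ref{fbound}), $\kappa^{-1}\sum f_k^2\le C\eta^2$ and $|v_k-1|\le C\eta$. Also $|\Delta^iv_k|=\kappa^{-1}|\Delta^{i-1}f_k|\le Cd^i$ for $1\le i\le m$. For small $\eta$, (\ref{gnu}) gives
\[
|\Delta^i(g^\nu_k-\gamma_2)|\le C\eta hd^i\le C\eta Ln^{-i},\qquad 0\le i\le m,
\]
where we used $nd\ge1$. Moreover $\theta_0\le\theta_1$ and $|u_k^\nu|\le2|\rho|^k$, so the rate (\ref{rate}) is at most $2r$ at all the parameters used. Both priors are thus supported in $\Theta_n^\circ$ when $\eta$ is small. By Lemma \ref{lem-mix} and (\ref{lecam}), every estimator satisfies
\[
\sup_{\Theta_n^\circ}P\big(\kappa|\check\theta-\theta|\ge\eta^2r/2\big)\ge\tfrac12-C\sqrt\eta .
\]
Letting $\eta\downarrow0$ proves (\ref{lower}).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pro}}]
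Put $b=\max\{nu_n,\kappa\theta^n\}$ and let $l\le\kappa$. Every term of $H(n,l)$ in (\ref{green}) is at least $cu_n$, and those with $\kappa\le j\le2\kappa$ are at least $c\theta^n$. So $H(n,l)\ge cb$, and $1/X_n=O_p(1/(b\sqrt\kappa))$ by Lemma \ref{lem-small}.

Let $S_X=\sum X_{k-1}^2$ and $S_\varepsilon=\sum\varepsilon_k^2=O_p(\kappa^2u_n^2)$. Then
\[
X_n^2=\sum_{k=1}^n\big((\theta X_{k-1}+\varepsilon_k)^2-X_{k-1}^2\big)\le CS_X/\kappa+C\kappa S_\varepsilon .
\]
The last term is $O_p(\kappa b^2/T^2)$, so $1/S_X=O_p(\kappa^{-2}b^{-2})$. The Cauchy--Schwarz inequality gives $|\hat\theta_n-\theta|\le(S_\varepsilon/S_X)^{1/2}=O_p(u_n/b)$.
\end{proof}

\begin{proof}[\textbf{Proof of part (1) in Theorem \ref{thm-2}}]
If $L\ge1/T$, use $\hat\theta_n$ and Proposition \ref{pro}. Suppose that $L<1/T$, so that all the $\rho_k$ lie within $1/n$ of each other. Let $W$ consist of the last $2\kappa$ indices. Minimize $\|D'X\|_W$ over the elements of $\Theta_n^*$ with constant $g'$, call the resulting coefficients $\theta'\ge\rho'$, and put $\tilde\theta_n=\theta'$.

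Put $\xi=L/T+1/u_n$. The candidate $(\theta,\rho_n)$ has residuals $V_k+(\rho_k-\rho_n)\varepsilon_{k-1}$, and $|\rho_k-\rho_n|\le2L/n$ on $W$. By Kolmogorov's inequality and (\ref{green}), their norm is $O_p(\sqrt\kappa\,u_n\xi)$. Define $\alpha,\beta$ by
\[
(x-\theta')(x-\rho')=(x-\theta)(x-\rho_n)+\alpha(x-\theta)+\beta .
\]
The residuals of the two candidates differ by $\alpha\varepsilon_{k-1}+\beta X_{k-2}$, so this sequence also has norm $O_p(\sqrt\kappa\,u_n\xi)$. Divide it by $u_{k-1}$ and average over each half of $W$, using Abel summation. We have $|\alpha|\le C/\kappa$, and $E(B_{k-1}-B_n)^2\le C\kappa/u_n^2$ on $W$. It follows that
\begin{equation}\label{two}
\alpha B_n+\beta\bar Y_i=O_p(\xi/\sqrt\kappa),\qquad i=1,2,
\end{equation}
where $\bar Y_i$ is the average of $X_{k-2}/u_{k-1}$ over the $i$-th half.

Now $X_k/u_{k+1}-X_{k-1}/u_k=(X_k-\rho_{k+1}X_{k-1})/u_{k+1}$. Since $\theta\ge\rho_{k+1}$ and $u_j/u_l\ge c\rho_{k+1}^{j-l}$, the coefficient of $V_l$ in the numerator is
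\[
\frac{u_k}{u_l}+(\theta-\rho_{k+1})\sum_{j=l}^{k-1}\theta^{k-1-j}\frac{u_j}{u_l}\ge c\,\theta^{k-l}.
\]
For $l\le\kappa$, the coefficient of $V_l$ in $\bar Y_2-\bar Y_1$ is therefore at least $c\kappa\theta^n/u_n$. Lemma \ref{lem-small} and (\ref{two}) give
\[
\kappa^2\beta=O_p(\xi u_n/\theta^n),\qquad\text{where}\quad \xi u_n/\theta^n\le L/T+\theta^{-n}.
\]
Next, $H(k,l)\le n\theta^{k-l}$ gives $\bar Y_1=O_p(n\sqrt\kappa\,\theta^n/u_n)$, and Lemma \ref{lem-small} gives $1/B_n=O_p(\kappa^{-1/2})$. So (\ref{two}) yields $\kappa\alpha=O_p(T\xi)$, where $T\xi=L+T/u_n\to0$.

The error $\theta'-\theta$ is the larger of the two real roots of $x^2+(\theta-\rho_n+\alpha)x+\beta$. Hence
\[
|\theta'-\theta|\le\sqrt{|\beta|}+\max\{0,-(\theta-\rho_n+\alpha)\}.
\]
The first term has the required order, and the second is at most $|\alpha|$. If $u_n\ge\theta^{3n/4}$, then $T\xi\le\sqrt{L/T}+C\theta^{-n/2}$, which suffices. Otherwise $\kappa(\theta-\rho_n)\ge c$, and the second term vanishes with probability tending to one.
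\end{proof}

\begin{proof}[\textbf{Proof of part (2) in Theorem \ref{thm-2}}]
Put $\theta_0=1+\gamma_1/\kappa$ and $r=\min\{1/T,\sqrt{L/T}\}$. For each $n$ we use one of two constructions.

Suppose first that $r\ge\theta_0^{-n/2}$. Take $\rho=\theta_0-r/\kappa$ and $\delta=\eta^2r/\kappa$. Let $\Phi$ be the single column $(\eta r\kappa^{-1}\theta_0^{k-1})_k$, and let $S=\eta A$. Then $KV=\delta Z$ and $E|KV|^2\le C\eta^4r^2T\le C\eta^4$, so (\ref{approx}) holds.

The filter in (\ref{prior}) maps $(\theta_0^{k-1})_k$ to $(\theta_1^{k-1})_k$. Under either prior, therefore, $f_k=\lambda z\eta r\rho^{-1}\mu^{k-1}$ with $1\le\mu\le1+2r/\kappa\le1+2/n$. Consequently, for $i\le m$,
\[
|\Delta^if_k|\le C\eta r(r/\kappa)^i,\qquad|v_k-1|\le C\eta,\qquad|\Delta^iv_k|\le C(r/\kappa)^i,
\]
and $\kappa^{-1}\sum f_k^2\le C\eta^2$. By (\ref{gnu}), $|g_k^\nu-(\gamma_1-r)|\le C\eta r$ and
\[
|\Delta^ig_k^\nu|\le C\eta r(r/\kappa)^i=C\eta\,r^2T\,(rT)^{i-1}n^{-i}\le C\eta Ln^{-i},\qquad1\le i\le m .
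\]
For small $\eta$, both priors are supported in the stated set. By Lemma \ref{lem-mix} and (\ref{lecam}), the event $\kappa|\check\theta-\theta|\ge\eta^2r/2$ has worst-case probability at least $1/2-C\sqrt\eta$.

Suppose now that $r<\theta_0^{-n/2}$. Compare the double root $\theta_0$ with the constant-coefficient model whose characteristic polynomial is
\[
(x-\theta_0)^2+\alpha(x-\theta_0)+\beta,\qquad \beta=-\eta^2\kappa^{-2}\theta_0^{-n},\quad\alpha=-n\beta/\theta_0 .
\]
Since $\alpha=o(\sqrt{|\beta|})$, its roots are $\theta_0\pm(1+o(1))\eta\kappa^{-1}\theta_0^{-n/2}$, so both models lie in the stated set. Under the double root, the coefficient of $V_{k-1-i}$ in $\alpha\varepsilon_{k-1}+\beta X_{k-2}$ is $\beta(i-n)\theta_0^{i-1}$. The Kullback--Leibler divergence is thus
\[
\frac12\sum_{k=1}^nE(\alpha\varepsilon_{k-1}+\beta X_{k-2})^2\le\beta^2\sum_{i=0}^{n-1}(n-i)^3\theta_0^{2i}\le C\beta^2\kappa^4\theta_0^{2n}=C\eta^4 .
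\]
By Pinsker's inequality and (\ref{lecam}), the event $\kappa|\check\theta-\theta|\ge\eta\theta_0^{-n/2}/3$ has worst-case probability at least $1/2-C\eta^2$.

Since $r_n^*(\gamma_1)\le2\max\{r,\theta_0^{-n/2}\}$, letting $\eta\downarrow0$ completes the proof.
\end{proof}

\section{Technical appendix and proofs}\label{s4}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-small}}]
Let $\mathcal Q(Y,t)=\sup_yP(y\le Y\le y+t)$. The Kolmogorov--Rogozin inequality \cite[Chapter 2]{Pet} states that, for independent $Y_l$ and $0<t_0\le t$,
\[
\mathcal Q\Big(\sum_lY_l,\,t\Big)\le\frac{Ct}{t_0}\Big(\sum_l\big(1-\mathcal Q(Y_l,t_0)\big)\Big)^{-1/2}.
\]
As $V_1$ is nondegenerate, $\mathcal Q(V_1,b)<1$ for some $b>0$. Take $Y_l=a_lV_l$, $t_0=ab$ and $t=a(2x\sqrt\kappa+b)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-slow}}]
We first extend $g$ to $\mathbb Z$. Let $P$ be the polynomial of degree at most $m$ through its last $m+1$ values. Newton's formula gives $|P^{(j)}|\le CLn^{-j}$ on $[n-m,2n]$ for $j\ge1$. For $k>n$ put
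\[
g_k=g_n+\zeta\big((k-n)/n\big)\big(P(k)-g_n\big),
\]
where $\zeta$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ near $0$. Do the same on the left. Then $[g]_m\le CL$ on $\mathbb Z$. If the support of $\zeta$ is small enough, $g$ stays in a fixed compact interval of $(0,\infty)$ disjoint from $I$. Extend $u$ by $u_k=\rho_ku_{k-1}$.

Put $a_{j,k}=\theta^{j-1}u_{k-j}/u_k$, and
\[
q_k=\sum_{j\ge1}a_{j,k}\quad(I\text{ below }J),\qquad q_k=-\sum_{j\le0}a_{j,k}\quad(I\text{ above }J).
\]
Let $b_k=\theta/|\rho_k|$ in the first case and $b_k=|\rho_k|/\theta$ in the second. Then
\[
1-C/\kappa\le b_k\le1-c/\kappa,\qquad[b]_m\le CL/\kappa,
\]
and $a_{j,\cdot}$ is $s^j\theta^{-1}$ times a product of $|j|$ shifts of $b$. So the series converge, and $w_k=q_{k+1}u_{k+1}$ solves the stated recursion.

For $s=1$ the terms have one sign, and $|q_k|\asymp\kappa$. For $s=-1$ they alternate. Grouping them in consecutive pairs gives terms of one sign, each of order $|a_{j,k}|/\kappa$, so $|q_k|\asymp1$. In both cases $|w_k|\asymp|u_k|/d$.

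Applying the Leibniz rule to the product gives
\[
|a_{j,k}|\le e^{-c|j|/\kappa},\qquad[a_{j,\cdot}]_m\le CL(1+|j|/\kappa)^{m+1}e^{-c|j|/\kappa}.
\]
Summing over $j$ shows that $q/\kappa$ is regular. Moreover,
\[
a_{j,k}-a_{j,k-1}=\frac{a_{j,k}}{\kappa}\cdot\frac{g_{k-j}-g_k}{|\rho_{k-j}|},
\]
and the last factor is regular uniformly in $j$. The same summation shows that $\Delta q$ is regular. Finally, both sides of (\ref{split}) vanish at $k=l-1$ and solve $Y_k-\theta Y_{k-1}=u_k/u_l$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-window}}]
Write $W=W_a$, let $(\gamma',g')$ be the minimizer, and put $\delta=\theta'-\theta$. Then $|\delta|\le C/\kappa$. Since $I\cap J=\emptyset$, the numbers $\theta-\rho_k'$ have one sign and are of exact order $d$. The true parameter is a candidate, so Kolmogorov's inequality gives
\[
\|D'X\|_W\le\|V\|_W=O_p(\sqrt\kappa).
\]
By (\ref{split}), for $k\ge a-1$,
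\[
X_k=A_a\theta^k+B_aw_k+R_k,\qquad A_a=-\sum_{l=1}^a\theta^{1-l}q_lV_l,\quad R_k=\sum_{a<l\le k}H(k,l)V_l .
\]
Here $B_a=O_p(\sqrt\kappa)$, and $1/A_a=O_p(d/\sqrt\kappa)$ by Lemma \ref{lem-small}.

Put $e_k=R_k-\theta R_{k-1}=\sum_{a<l\le k}u_kV_l/u_l$. For $k\le a+\Lambda$ we have $Ee_k^2\le C\kappa$ and, by (\ref{split}), $ER_k^2\le C\kappa/d^2$. For $k\in W$,
\[
(D'R)_k=V_k+(\rho_k-\rho_k'-\delta)e_{k-1}-\delta(\theta-\rho_k')R_{k-2}.
\]
The last two terms are bounded by $C\kappa^{-1}(|e_{k-1}|+d|R_{k-2}|)$, so $\|D'R\|_W=O_p(\sqrt\kappa)$.

Next, $w_k-\theta'w_{k-1}=u_k(1-\delta q_k)$. This gives $(D'w)_k=\kappa^{-1}u_{k-1}y_k$, where
\[
y_k=s(g_k-g_k')(1-\delta q_{k-1})-\kappa\delta\rho_k\,\Delta q_k .
\]
By Lemma \ref{lem-slow}, $y$ is regular with a non-random constant. With $F_k=\theta^{k-2}(\theta-\rho_k')$, the operator $D'$ maps $(\theta^k)_k$ to $-\delta F$. We conclude that
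\begin{equation}\label{resid}
\|B_aD'w-\delta A_aF\|_W=O_p(\sqrt\kappa).
\end{equation}

To separate the two terms, consider the linear functional
\[
\Sigma(Y)=\sum_{k=a+\Lambda-\kappa+1}^{a+\Lambda}s^k\sum_{j=0}^{m+1}(-1)^j\binom{m+1}{j}\frac{Y_{k-j\ell}}{u_{k-j\ell-1}},
\]
which involves $Y$ only on $W$. For fixed $j$, the weights $s^k/u_{k-j\ell-1}$ have one sign and are monotone in $k$. Abel summation gives $|\Sigma(Y)|\le C\|Y\|_W/|u_a|$.

For $Y=D'w$, the inner sum is $\kappa^{-1}$ times an $(m+1)$-th difference of $y$ with step $\ell$. That difference is at most $2(\ell/n)^m[y]_m\le Ch$ in absolute value, also when $m=0$. So $|\Sigma(D'w)|\le Ch$.

For $Y=F$ and $s=-1$, all terms of the double sum have the same sign. If $s=1$, the sequence $\theta^k/u_k$ changes by a factor at least $e^{cM}$, always in the same direction, over each step $\ell$. For large $M$, one extreme term of the inner sum is then at least twice the sum of the moduli of the others, and its sign does not depend on $k$. In both cases $|\Sigma(F)|\ge c\kappa d\,\theta^a/|u_a|$.

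Applying $\Sigma$ to the sequence in (\ref{resid}), we obtain
\[
|\delta A_a|\,\kappa d\,\theta^a/|u_a|=O_p\big(\sqrt\kappa\,(1/|u_a|+h)\big).
\]
Together with $1/A_a=O_p(d/\sqrt\kappa)$, this gives $\kappa\delta=O_p(\psi(a))$.
\end{proof}

The last two proofs use the fact that, for standard Gaussian $V$ and any non-random square matrix $K$,
\begin{equation}\label{gauss}
\TV(V-KV,\,V)\le C\,(E|KV|^2)^{1/2}
\end{equation}
with an absolute constant. Indeed, $E|KV|^2=\|K\|_{\mathrm{HS}}^2$, and we may assume that $\|K\|_{\mathrm{HS}}\le1/4$. Let $\mu_i$ be the eigenvalues of $(1-K)(1-K)^\top$. The Kullback--Leibler divergence is $\frac12\sum(\mu_i-1-\log\mu_i)\le C\sum(\mu_i-1)^2\le C\|K\|_{\mathrm{HS}}^2$, and Pinsker's inequality applies.

\begin{proof}[\textbf{Proof of Lemma \ref{lem-lin}}]
Let $\tilde\varepsilon=(1-\rho N)^{-1}(V+B(V)\nu)$, $\tilde\varepsilon_0=0$ and $e_k=-\sum_{k<l\le n}\rho^{k-l}V_l$. For $0\le k\le n$,
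\[
\tilde\varepsilon_k=B(V)\rho^k+e_k+B(V)\sum_{l\le k}\rho^{k-l}\nu_l=B(V)u_k^\nu+e_k .
\]
Since $u_k^\nu=\rho_k^\nu u_{k-1}^\nu$ and $e_k-\rho e_{k-1}=V_k$, the explosive part cancels exactly:
\[
\tilde\varepsilon_k-\rho_k^\nu\tilde\varepsilon_{k-1}=V_k-(\rho_k^\nu-\rho)e_{k-1}.
\]
Thus $\tilde\varepsilon$ is produced by the same recursion as $\varepsilon$, with $V$ replaced by a vector of the form $V-KV$. We have $|\rho_k^\nu-\rho|\le C|f_k|/\kappa$ and $Ee_k^2\le C\kappa$. Hence $E|KV|^2\le C\kappa^{-1}\sum f_k^2$, and (\ref{gauss}) applies.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-mix}}]
By Lemma \ref{lem-lin}, applied conditionally on $(\lambda,z)$, the law $Q_i$ is within $C\eta$ of the law of
\[
(1-\theta_iN)^{-1}(1-\rho N)^{-1}\big(V+B(V)\nu^i\big).
\]
Apply the invertible matrix $(1-\theta_1N)(1-\rho N)$ to both vectors. For $i=1$ the result is
\[
\Psi(V,\lambda,z):=V+B(V)\lambda\Phi z .
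\]
For $i=0$, by (\ref{prior}) and (\ref{approx}), it is
\[
V-\delta NU+B(V)\lambda\Phi z=V-KV+\Phi\big(B(V)\lambda z-S\big)=\Psi(V',\lambda',z'),
\]
where
\[
z'=z-\frac{S}{\lambda B(V)},\qquad\lambda'=\lambda\,\frac{B(V)}{B(V-KV)},\qquad V'=V-KV .
\]
We may assume that $\eta$ is small, so the denominators are almost surely nonzero. The triple $(V',\lambda',z')$ is obtained from $(V,\lambda,z)$ by three successive maps, which change $z$, then $\lambda$, then $V$. Measurable maps do not increase total variation. By the triangle inequality, it suffices to show that each map alone moves the law of $(V,\lambda,z)$ by at most $C\sqrt\eta$.

The square root of the density of a coordinate of $z$ has a square integrable derivative on $\mathbb R$, and squared Hellinger distance is subadditive over coordinates. Hence $\TV(z-x,z)\le C|x|$ in every dimension. Conditioning on $(V,\lambda)$, the first map costs at most
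\[
E\min\{1,\ C|S|/|B(V)|\}.
\]
Since $\TV(\lambda/(1-x),\lambda)\le C|x|$, conditioning on $V$ shows that the second costs at most
\[
E\min\{1,\ C|B(KV)|/|B(V)|\}.
\]
Both numerators have mean at most $C\eta\sqrt\kappa$, by (\ref{approx}) and the bound $|B(x)|\le C\sqrt\kappa\,|x|$. The variable $B(V)$ is Gaussian with variance of order $\kappa$, so $P(|B(V)|\le\sqrt{\eta\kappa})\le C\sqrt\eta$. Splitting on this event bounds both expectations by $C\sqrt\eta$. The third map costs at most $C\eta$, by (\ref{gauss}).
\end{proof}

\end{document}
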